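# Retraction methods for nonexpansive nonself-mappings in arbitrary Banach spaces: exact estimates and admissible step sizes

Claude

*Autonomous unpublished manuscript*

We consider the iteration $x_n=Q((1-\omega_n)x_{n-1}+\omega_nAx_{n-1})$, $0<\omega_n\le1$, where $Q$ is a sunny nonexpansive retraction of a Banach space $B$ onto a closed convex set $G$ and $A:G\to B$ is nonexpansive. With no assumption on the norm, we prove that bounded orbits satisfy $\|x_n-QAx_n\|=O\big((\sum_{k\le n}\omega_k^2(1-\omega_k))^{-1/2}\big)$. For sets of a given diameter, we determine the exact worst case over all Banach spaces for every choice of the steps. We also find a necessary and sufficient condition on the steps for the residuals of all bounded orbits to tend to zero. The upper estimates extend to forward-backward and proximal methods for accretive operators, and they yield Ishikawa's theorem for this iteration when $A$ is weakly inward.

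## 1. Preliminaries

Let $B$ be a real Banach space and let $G$ be a nonempty closed convex subset of $B$. No convexity or smoothness of the norm is assumed unless this is stated. For $x\in G$, we denote by $K_x$ the closure of the convex cone $\bigcup_{t>0}t(G-x)$.

*Definition 1.1.* A mapping $A:G\to B$ is *nonexpansive* if it is 1-Lipschitz, and *weakly inward* if $Ax-x\in K_x$ for all $x\in G$. A set-valued operator $M$ in $B$ is *accretive* if

$$\|x-x'\|\le\|x-x'+t(u-u')\|\qquad\forall u\in Mx,\ u'\in Mx',\ t>0.\tag{1.1}$$

*Definition 1.2.* A retraction $Q$ of $B$ onto $G$ is *sunny* if it is constant on every ray which starts at $Qy$ and passes through $y$. For $x\in G$, we put $N_Qx=\{u\in B:Q(x+u)=x\}$.

PROPOSITION 1.3. *Let $Q$ be a sunny nonexpansive retraction of $B$ onto $G$. Then each $N_Qx$ is a cone, the operator $N_Q$ is accretive, and for all $x\in G$ and $u\in N_Qx$,*

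$$\|x-Qy\|\le\|x+u-y\|\quad\forall y\in B,\qquad\|h\|\le\|h-u\|\quad\forall h\in K_x.\tag{1.2}$$

*Proof.* Since $Q$ is sunny, $Q(x+tu)=x$ for all $t\ge0$. Accretivity and the first inequality follow because $Q$ is nonexpansive. For $h=t(\xi-x)$ with $\xi\in G$, the second inequality is the first one applied to $u/t$ and $y=\xi$. It extends to $K_x$ by continuity. □

Our subject is the retraction method

$$x_n=Q\big((1-\omega_n)x_{n-1}+\omega_nAx_{n-1}\big),\qquad n=1,2,\dots,\tag{1.3}$$

where $x_0\in G$ and, throughout the paper, $0<\omega_n\le1$. It is the case $M=N_Q$ of the forward-backward method

$$x_n+\omega_nu_n=(1-\omega_n)x_{n-1}+\omega_nAx_{n-1},\qquad x_n\in G,\quad u_n\in Mx_n.\tag{1.4}$$

Alber, Reich, and Yao [1] studied (1.3) in uniformly convex and uniformly smooth spaces, for mappings which have a fixed point. The sequence $\|x_n-Ax_n\|$ is monotone when $A$ is a self-mapping. For nonself-mappings, they assume either that it converges or that the steps satisfy a summability condition involving the modulus of smoothness [1, Theorems 4.4 and 4.6]. The Banach space theory of (1.4) also relies on uniform convexity and smoothness (see, e.g., [11]).

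For self-mappings, no geometric assumption is needed. In that case (1.3) is the Mann iteration, and we have the following result of Ishikawa [9].

PROPOSITION 1.4. *Let $A:G\to G$ be nonexpansive, $\sup_n\omega_n<1$, and $\sum\omega_n=\infty$. If the sequence $x_n=(1-\omega_n)x_{n-1}+\omega_nAx_{n-1}$ is bounded, then $\|x_n-Ax_n\|\to0$.*

For bounded $G$, the Mann iterates satisfy $\|x_n-Ax_n\|\le\operatorname{diam}G\,(\pi\sum_{k\le n}\omega_k(1-\omega_k))^{-1/2}$. This was proved by Baillon and Bruck [2] for constant steps and by Cominetti, Soto, and Vaisman [7] in general. Bravo and Cominetti [3] found the exact worst case, and inexact iterations are treated in [4].

We obtain the corresponding theory for (1.3) and (1.4). Both the rate and the condition on the steps turn out to differ from those for self-mappings.

Call an index $k$ *large* if $\omega_k>1/2$, and *small* otherwise. If there are infinitely many large indices $n_1<n_2<\cdots$, put

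$$\ell_i=\sum_{n_i<k<n_{i+1}}\omega_k,\qquad\sigma_i=\Big(\sum_{n_i<k<n_{i+1}}\omega_k^2\Big)^{1/2}.\tag{1.5}$$

*Definition 1.5.* The sequence $\{\omega_n\}$ is *resonant* if it has infinitely many large indices and, for some integer $q\ge1$,

$$\sum_{i=1}^\infty\big(1-\omega_{n_i}+\sigma_i+|\ell_{i+q}-\ell_i|\big)<\infty.\tag{1.6}$$

It is *admissible* if $\sum\omega_n^2=\infty$ and it is not resonant.

It follows from the definition that the condition

$$\sum_{n=1}^\infty\omega_n^2(1-\omega_n)=\infty\tag{1.7}$$

implies admissibility. The two are equivalent if $\limsup\omega_n<1$ or $\liminf\omega_n>0$.

Our main results are the estimates in Theorems 3.1 and 3.2, their exactness (Theorem 4.3), and the necessity and sufficiency of admissibility (Theorem 4.5).

## 2. Recursive inequalities

Put $\kappa_n=(1-\omega_n)/\omega_n$ and

$$t_n=\sum_{k=1}^n\omega_k,\quad s_n=\sum_{k=1}^n\omega_k^2,\quad b_n=\sum_{k=1}^n\omega_k(1-\omega_k),\quad v_n=\sum_{k=1}^n\omega_k^2(1-\omega_k).\tag{2.1}$$

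For a function $d$ of two indices and for $1\le m<n$, define

$$\mathcal Ld(m,n)=\kappa_md(m-1,n)+\kappa_nd(m,n-1)+d(m-1,n-1)-(1+\kappa_m+\kappa_n)d(m,n).\tag{2.2}$$

We will see that the distances between iterates satisfy $\mathcal Ld\ge0$. As in [2, 7], where different recursions occur, we study this inequality by means of a random process.

Attach to each site $k\ge1$ a Poisson clock of rate $\kappa_k$, and take one common clock of rate 1, all of them independent. Start a particle at every site $n\ge0$. A particle at $k\ge1$ moves to $k-1$ whenever the clock of $k$ or the common clock rings. The holding times of one particle are thus independent and exponential, with mean $\omega_k$ at the site $k$. Particles cannot pass each other, and they stay together once they meet.

Let $\tau_n$ be the time at which the particle started at $n$ reaches 0. Then $0=\tau_0<\tau_1\le\tau_2\le\cdots$. Set

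$$p(m,n)=\mathbb P(\tau_m\ne\tau_n),\qquad\theta_n=\frac{p(n-1,n)}{\omega_n}.\tag{2.3}$$

The function $p$ is symmetric and satisfies the triangle inequality.

Two particles started at $m<n$ form a Markov chain with generator $\mathcal L$. We call the lower particle the *leader*. The pair is *absorbed* when the particles meet or when the leader reaches 0, and $p(m,n)$ is the probability of the second outcome. This probability is positive, since all the transitions may be caused by the common clock. By the Markov property, $p$ is determined by the recursion

$$\mathcal Lp=0,\qquad p(n,n)=0,\qquad p(0,n)=1\quad(n\ge1).\tag{2.4}$$

Let $g(m,n)=t_n-t_m$ be the *gap* of the pair. Direct computation gives $\mathcal Lg=0$ and $\mathcal L(g^2)=\omega_m+\omega_n-2\omega_m\omega_n$. Consequently, the gap is a martingale, and

$$\begin{aligned}\mathcal L(g^2+v_m+v_n)&=(\omega_m-\omega_n)^2\ge0,\\ \mathcal L(g^2+s_m+s_n)&=-2\omega_m\omega_n\le0,\\ \mathcal L(g^2+b_m+b_n)&=-2(1-\omega_m)(1-\omega_n)\le0.\end{aligned}\tag{2.5}$$

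Every transition decreases $m+n$, so optional stopping applies to all these functions.

LEMMA 2.1. *Suppose that $\mathcal Ld\ge0$, $d(n,n)=0$, and $d(0,n)\le D+at_n$ for all indices not exceeding $N$. Then*

$$d(m,n)\le Dp(m,n)+a(t_n-t_m),\qquad0\le m\le n\le N.\tag{2.6}$$

*Proof.* The inequality holds if $m=0$ or $m=n$, and $\mathcal L$ annihilates its right-hand side. The claim follows by induction on $m+n$. □

LEMMA 2.2. *The sequence $\{\theta_n\}$ is nonincreasing, and for every $N\ge1$,*

$$\max\Big\{\frac1{\sqrt{8s_N}},\ \frac1{2+\sqrt{8b_N}}\Big\}\le\theta_N\le\frac2{\sqrt{v_N}}.\tag{2.7}$$

*Proof.* By (2.4) and the triangle inequality,

$$(1+\kappa_n+\kappa_{n+1})p(n,n+1)\le\kappa_n\big(p(n-1,n)+p(n,n+1)\big)+p(n-1,n).$$

Since $1+\kappa_n=1/\omega_n$, this says that $\theta_{n+1}\le\theta_n$.

For the upper estimate, assume that $v_N>0$, fix $R>0$, and put $\omega^*=\max_{k\le N}\omega_k$. Start the pair at $(N-1,N)$. Stop it as soon as it is absorbed or its gap is at least $R$. Let $\bar g$ be the final gap, and let $S$ be the event that the leader is then at 0. We have $\mathbb E\bar g=\omega_N$ and $\bar g\le R+\omega^*$. Therefore $\mathbb P(\bar g\ge R)\le\omega_N/R$, and

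$$\mathbb P(S)\ge\omega_N\Big(\theta_N-\frac1R\Big),\qquad\mathbb E\bar g^2\le(R+\omega^*)\omega_N.\tag{2.8}$$

The submartingale $g^2+v_m+v_n$ starts at $\omega_N^2+v_{N-1}+v_N\ge2v_N$. The final value of $v_m+v_n$ is at most $\omega^*\bar g$ on $S$, and at most $2v_N$ elsewhere. Hence

$$2v_N\mathbb P(S)\le\mathbb E\bar g^2+\omega^*\omega_N\le(R+2\omega^*)\omega_N.\tag{2.9}$$

Taking $R=\sqrt{2v_N}$, we get $\theta_N\le\sqrt{2/v_N}+\omega^*/v_N$. Moreover, $\omega^*\le1/\theta_N$, because $\theta_N\le\theta_k\le1/\omega_k$ for $k\le N$. Thus $\xi=\theta_N\sqrt{v_N}$ satisfies $\xi\le\sqrt2+1/\xi$, which forces $\xi<2$.

For the lower estimates, note that $\theta_N$ depends only on $\omega_1,\dots,\omega_N$. We may therefore choose the later steps as we wish. Run the pair from $(N,n)$, $n>N$, until it is absorbed, and write $g_0=t_n-t_N$. The final gap has mean $g_0$ and is nonzero with probability $p(N,n)$. By (2.5), its second moment is at most $g_0^2+s_N+s_n$. The triangle inequality and monotonicity give $p(N,n)\le g_0\theta_N$. By the Cauchy–Schwarz inequality,

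$$\theta_N\ge\frac{g_0}{g_0^2+s_N+s_n},\qquad\text{and likewise}\qquad\theta_N\ge\frac{g_0}{g_0^2+b_N+b_n}.\tag{2.10}$$

In the first inequality, take equal steps of total length $g_0=\sqrt{2s_N}$ and let their number tend to infinity, so that $s_n\to s_N$. In the second, take $\lfloor\sqrt{2b_N}\rfloor+1$ steps equal to 1, so that $b_n=b_N$. This gives (2.7). □

To decide exactly when $\theta_n\to0$, we need one more estimate. Suppose that there are infinitely many large sites. A transition of the pair will be called a *slip* if exactly one of the two particles leaves a large site. For $i,q\ge1$, let $1-\pi_i^q$ be the probability that the pair started at $(n_{i+1},n_{i+q+1})$ reaches $(n_i,n_{i+q})$ without a slip. Put

$$\delta_i^q=|\ell_{i+q}-\ell_i|+\sigma_i+\sigma_{i+q}.$$

LEMMA 2.3. *There is an absolute constant $c>0$ such that*

$$c\min\{1,\delta_i^q\}\le\pi_i^q\le\kappa_{n_{i+1}}+\kappa_{n_{i+q+1}}+2\delta_i^q.\tag{2.11}$$

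*Proof.* Write $\delta=\delta_i^q$. The first transition is a slip with probability at most $\kappa_{n_{i+1}}+\kappa_{n_{i+q+1}}$. Condition on its not being a slip, and measure time from this transition. Let $\pi$ be the conditional probability of a slip before $(n_i,n_{i+q})$ is reached. It suffices to show that $c\min\{1,\delta\}\le\pi\le2\delta$.

Until the pair slips or reaches its target, the particles stay in the disjoint intervals $[n_i,n_{i+1})$ and $[n_{i+q},n_{i+q+1})$, so it is not absorbed. Let $T$ and $T'$ be the times at which the two particles, driven by the clocks, arrive at $n_i$ and $n_{i+q}$. Their means are $\ell_i$ and $\ell_{i+q}$, and their variances are $\sigma_i^2$ and $\sigma_{i+q}^2$. Put $Z=T-T'$.

A slip is possible only while exactly one particle has arrived, and then it occurs at a rate between 1 and 2. Let $W$ be the time spent in such states before the pair slips or reaches its target. Then $\mathbb EW\le\pi\le2\mathbb EW$. Also $W\le|Z|$, with equality if there is no slip. Hence

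$$\pi\le2\mathbb E|Z|\le2\delta,\qquad\mathbb E\min\{1,|Z|\}\le\mathbb EW+\pi\le2\pi.\tag{2.12}$$

It remains to estimate $Z$ from below. Subtract from $\min\{t,T\}$ the sum of $\omega_k$ over the sites $n_i<k<n_{i+1}$ which the leader has left by time $t$. The result is a square integrable martingale with terminal value $T-\ell_i$. The other particle gives a similar martingale. The two martingales jump simultaneously only when the common clock rings. If $m(t)$ and $n(t)$ denote the positions of the particles, it follows that

$$\operatorname{Cov}(T,T')=\mathbb E\int_0^{\min\{T,T'\}}\omega_{m(t)}\omega_{n(t)}\,dt\le\frac{\sigma_i^2+\sigma_{i+q}^2}4.\tag{2.13}$$

Here we used the inequality $\omega_m\omega_n\le(\omega_m+\omega_n)/4$ for small sites, together with $\mathbb E\int_0^T\omega_{m(t)}dt=\sigma_i^2$ and its analogue for $T'$. Thus

$$\mathbb EZ^2\ge(\ell_{i+q}-\ell_i)^2+\tfrac12(\sigma_i^2+\sigma_{i+q}^2)\ge\delta^2/5.$$

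The fourth central moment of a sum of independent exponential variables is at most nine times the square of its variance. Minkowski's inequality therefore gives $\mathbb EZ^4\le9\delta^4$. By the Paley–Zygmund inequality, $\mathbb P(Z^2\ge\delta^2/10)\ge1/900$. In view of (2.12), this completes the proof. □

LEMMA 2.4. (i) *If $\{\omega_n\}$ is admissible, then $\theta_n\to0$.*

(ii) *If $\{\omega_n\}$ is resonant and $q$ is as in (1.6), then*

$$\inf_ip(n_i,n_{i+q})>0,\qquad\sup_ig(n_i,n_{i+q})<\infty.\tag{2.14}$$

*Proof.* (i) Suppose that $\theta_n\ge\theta>0$ for all $n$. By Lemma 2.2, $\sum\omega_n^2(1-\omega_n)<\infty$. Since $\sum\omega_n^2=\infty$, there are infinitely many large indices. Moreover, $\sum(1-\omega_{n_i})<\infty$, and the small steps are square summable. Choose $i_0$ so that $\omega_k\notin(1/4,3/4)$ for $k\ge n_{i_0}$. As the sequence is not resonant, $\sum_i\delta_i^q=\infty$ for every $q$. By Lemma 2.3,

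$$\sum_i\pi_i^q=\infty\qquad\forall q\ge1.\tag{2.15}$$

Let $N$ be one of the indices $n_i$, and consider the stopped pair in (2.8) with $R=2/\theta$. Then $\mathbb P(S)\ge\theta/4$. Since the gap is a martingale, the expected sum of the squares of its jumps is at most $\mathbb E\bar g^2\le R+1$. A slip from a state with $m\ge n_{i_0}$ changes the gap by at least $1/2$. The expected number of such slips is therefore at most $4(R+1)$, whatever the choice of $N$.

Let $i_0\le i<j$ with $n_j<N$. Consider the stretch of transitions which begins with the leader leaving $n_j$ and ends with the leader leaving $n_i$. On $S$, the stopped pair completes this stretch. If the stretch contains no slip, it begins at $(n_j,n_{j+q})$ for some $1\le q\le2R$, and the pair passes without a slip through all the states $(n_l,n_{l+q})$, $i\le l\le j$. By the Markov property, the probability of this is at most

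$$\sum_{1\le q\le2R}\ \prod_{l=i}^{j-1}(1-\pi_l^q).\tag{2.16}$$

By (2.15), for each $i$ there is $j$, independent of $N$, which makes (2.16) smaller than $\theta/8$. The stretch then contains a slip with probability at least $\theta/8$.

Choose $K$ disjoint intervals $[i,j]$ of this kind, and then choose $N$ beyond all the corresponding sites. We obtain $K\theta/8\le4(R+1)$. Since $K$ is arbitrary, this is a contradiction.

(ii) We have $\kappa_{n_i}\le2(1-\omega_{n_i})$, so $\sum_i\pi_i^q<\infty$ by (1.6) and Lemma 2.3. Choose $i_0$ with $\sum_{i\ge i_0}\pi_i^q\le1/2$. The Markov property gives

$$p(n_i,n_{i+q})\ge\tfrac12\,p(n_{i_0},n_{i_0+q})>0\qquad\forall i\ge i_0.$$

By (1.6), $\{\ell_i\}$ converges along each residue class modulo $q$. It is therefore bounded, and $g(n_i,n_{i+q})\le q(1+\sup_l\ell_l)$. □

## 3. Estimates and convergence in arbitrary Banach spaces

We begin with the forward-backward method. For a sequence satisfying (1.4), put

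$$r_n=\frac{\|x_n-x_{n-1}\|}{\omega_n},\qquad w_n=x_n-Ax_n+u_n\in(I-A+M)x_n,\qquad D_n=\max_{k\le n}\|x_k-x_0\|.\tag{3.1}$$

THEOREM 3.1. *Let $B$ be any Banach space, let $A:G\to B$ be nonexpansive, let $M$ be accretive, and let $\{x_n\}$ satisfy (1.4). Then*

(i) *$r_{n+1}\le\|w_n\|\le r_n$ for all $n\ge1$;*

(ii) *$\|x_n-x_m\|\le D_np(m,n)$ for $m\le n$, and in particular*

$$r_n\le D_n\theta_n\le2D_n\Big(\sum_{k=1}^n\omega_k^2(1-\omega_k)\Big)^{-1/2};\tag{3.2}$$

(iii) *$r_n\le\|w\|+2\|x_0-z\|\theta_n$ whenever $z\in G$ and $w\in(I-A+M)z$;*

(iv) *if $\{\omega_n\}$ is admissible, then $r_n$ converges to the distance from 0 to the range of $I-A+M$, and this limit is 0 if $\{x_n\}$ is bounded.*

*Proof.* Equation (1.4) can be written as

$$u_n=Ax_{n-1}-x_n-\kappa_n(x_n-x_{n-1}).\tag{3.3}$$

Hence $w_n=Ax_{n-1}-Ax_n+\kappa_n(x_{n-1}-x_n)$, and so $\|w_n\|\le r_n$. We also have

$$x_{n+1}-x_n+\omega_{n+1}(u_{n+1}-u_n)=-\omega_{n+1}w_n,$$

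which gives $r_{n+1}\le\|w_n\|$ by (1.1). This proves (i).

For $1\le m<n$, it follows from (3.3) that

$$\begin{aligned}&(1+\kappa_m+\kappa_n)(x_n-x_m)+u_n-u_m\\&\qquad=\kappa_m(x_n-x_{m-1})+\kappa_n(x_{n-1}-x_m)+Ax_{n-1}-Ax_{m-1}.\end{aligned}\tag{3.4}$$

By (1.1), the norm of the left-hand side is at least $(1+\kappa_m+\kappa_n)\|x_n-x_m\|$. Thus $d(m,n)=\|x_n-x_m\|$ satisfies $\mathcal Ld\ge0$, and (ii) follows from Lemmas 2.1 and 2.2.

Let $w=z-Az+u$ with $u\in Mz$. Then $z+\omega_ku=(1-\omega_k)z+\omega_kAz+\omega_kw$. Comparing this with (1.4) and using (1.1), we get

$$\|x_k-z\|\le\|x_{k-1}-z\|+\omega_k\|w\|.\tag{3.5}$$

Therefore $\|x_k-x_0\|\le2\|x_0-z\|+t_k\|w\|$, and Lemma 2.1 yields (iii). Finally, (iv) follows from (i)–(iii) and Lemma 2.4(i). □

The inequality derived from (3.4) is of the type introduced by Kobayashi [10]. Contreras and Peypouquet [8] use such an inequality for forward-backward steps to compare discrete and continuous trajectories. What is needed here is its solution with zero values on the diagonal, which Section 2 provides.

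Now we return to the retraction method.

THEOREM 3.2. *Let $Q$ be a sunny nonexpansive retraction of a Banach space $B$ onto $G$, let $A:G\to B$ be nonexpansive, and let $\{x_n\}$ be generated by (1.3). Then*

$$\|x_n-QAx_n\|\le r_n\le D_n\theta_n\le2D_n\Big(\sum_{k=1}^n\omega_k^2(1-\omega_k)\Big)^{-1/2}.\tag{3.6}$$

*If, in addition, $\{x_n\}$ is bounded and $\{\omega_n\}$ is admissible, then*

(i) *$\|x_n-QAx_n\|\to0$;*

(ii) *$\{x_n\}$ converges in norm to a fixed point of $QA$, provided that $QA$ maps bounded sets into compact sets;*

(iii) *$\{x_n\}$ converges weakly to a fixed point of $QA$, provided that $B$ is reflexive and has Opial's property.*

*Proof.* By (1.2), $\|x_n-QAx_n\|\le\|w_n\|$. Hence (3.6) and (i) follow from Theorem 3.1 with $M=N_Q$.

If $z=QAz$, then $0\in(I-A+N_Q)z$, and $\|x_n-z\|$ is nonincreasing by (3.5). In case (ii), assertion (i) provides a subsequence which converges to such a point $z$, and so the whole sequence converges. In case (iii), Opial's property and (i) show that all weak accumulation points are fixed by $QA$. Since the distances to each of them converge, Opial's property also shows that there is only one. □

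If $B$ is strictly convex and $A$ has a fixed point $x^*$, as in [1], then every fixed point $z$ of $QA$ is fixed by $A$. Indeed, $\|Az-x^*\|\le\|z-x^*\|\le\|\frac12(z+Az)-x^*\|$, which forces $Az=z$.

For weakly inward mappings, Ishikawa's theorem holds with its original conditions on the steps.

THEOREM 3.3. *Let $B$, $Q$, $A$, and $\{x_n\}$ be as in the first sentence of Theorem 3.2, and suppose that $A$ is weakly inward. Then (3.6) holds with $\|x_n-Ax_n\|$ on the left-hand side. If $\{x_n\}$ is bounded, $\sup_n\omega_n<1$, and $\sum\omega_n=\infty$, then $\|x_n-Ax_n\|\to0$.*

*Proof.* By the second inequality in (1.2), $\|x_n-Ax_n\|\le\|w_n\|\le r_n$. This proves the first claim, and also the second one when $\sum\omega_n^2=\infty$.

Suppose now that $\sum\omega_n^2<\infty$. Given $x\in G$ and $0<\omega<1$, let $z\in G$ be the fixed point of the strict contraction $z\mapsto Q((1-\omega)x+\omega Az)$. The vector $(1-\omega)(x-z)+\omega(Az-z)$ belongs to both $K_z$ and $N_Qz$, so it vanishes by (1.2). Thus $z=(1-\omega)x+\omega Az$, and $\|z-x\|\le\omega(1-\omega)^{-1}\|x-Ax\|$. For $y=(1-\omega)x+\omega Ax$, we obtain

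$$\|Qy-y\|\le2\|y-z\|\le2\omega\|x-z\|\le\frac{2\omega^2}{1-\omega}\|x-Ax\|.\tag{3.7}$$

Consequently, the numbers $e_n=\|x_n-(1-\omega_n)x_{n-1}-\omega_nAx_{n-1}\|$ are summable.

Embed $B$ linearly and isometrically in a space $\ell^\infty(\Gamma)$. Extend $A$, coordinate by coordinate, to a nonexpansive self-mapping of that space. The Mann iterates of the extension, started at $x_m$ with the steps $\omega_{m+1},\omega_{m+2},\dots$, stay within $\sum_{k>m}e_k$ of the corresponding points $x_n$. They are therefore bounded, and Proposition 1.4 gives

$$\limsup_{n\to\infty}\|x_n-Ax_n\|\le2\sum_{k>m}e_k.$$

It remains to let $m\to\infty$. □

Next we consider the proximal point method and the proximal retraction method of [1],

$$y_n=x_{n-1}-\lambda_n(x_n-Ax_n),\qquad x_n=Qy_n,\qquad\lambda_n>0.\tag{3.8}$$

COROLLARY 3.4. *Let $M$ be an accretive operator in any Banach space, and let $x_n+\lambda_nu_n=x_{n-1}$, where $u_n\in Mx_n$ and $\lambda_n>0$. Then*

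$$\|u_n\|\le2D_n\Big(\sum_{k=1}^n\lambda_k^2\Big)^{-1/2}.\tag{3.9}$$

*The same bound holds for $\|x_n-QAx_n\|$ if $\{x_n\}$ satisfies (3.8), where $Q$ is a sunny nonexpansive retraction onto $G$ and $A:G\to B$ is nonexpansive.*

*Proof.* Estimate (3.2) involves only the first $n$ steps. Apply it with $G=B$, $A=I$, the operator $\varepsilon^{-1}M$, and $\omega_k=\varepsilon\lambda_k$, and let $\varepsilon\to0$. This gives (3.9).

Method (3.8) is the proximal point method for $I-A+N_Q$. This operator is accretive, because for $u\in N_Qx$ and $u'\in N_Qx'$,

$$\|(1+t)(x-x')+t(u-u')-t(Ax-Ax')\|\ge(1+t)\|x-x'\|-t\|x-x'\|.$$

The second claim now follows from (3.9) and (1.2). □

*Remark 3.5.* In Hilbert space, an estimate of the form (3.9) is due to Brézis and Lions [5]. For uniformly convex spaces, see [6]. For constant $\lambda_n$ and bounded orbits, the convergence $u_n\to0$ in arbitrary Banach spaces follows from the work of Reich and Shafrir [12].

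The conclusion of Theorem 3.2(i) is stable under perturbations of the mapping and of the constraint set, provided that the resulting errors are summable.

COROLLARY 3.6. *Let $Q$ be a sunny nonexpansive retraction onto $G$, let $A$ be nonexpansive on a set $D(A)\supset G$, and let $\{\omega_n\}$ be admissible. If $\{z_n\}\subset D(A)$ is bounded and the numbers*

$$e_n=\big\|z_n-Q\big((1-\omega_n)z_{n-1}+\omega_nAz_{n-1}\big)\big\|$$

*are summable, then $\|z_n-QAz_n\|\to0$.*

*Proof.* Put $x_m=Q((1-\omega_m)z_{m-1}+\omega_mAz_{m-1})$ and continue by (1.3). Then $\|x_n-z_n\|\le\sum_{k\ge m}e_k$ for $n\ge m$. Every tail of an admissible sequence is admissible. Hence Theorem 3.2 gives $\limsup_n\|z_n-QAz_n\|\le2\sum_{k\ge m}e_k$ for every $m$. □

## 4. Exactness of the estimates and of the step-size condition

The operators $N_Q$ are very special accretive operators, so one might expect (1.3) to have better estimates than (1.4). This is not so, because the resolvents of a bounded operator can be assembled into a single sunny retraction at the cost of one extra dimension.

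LEMMA 4.1. *Let $P$ be a sunny nonexpansive retraction of a Banach space $Y$ onto a closed convex set $C$. Let $M:C\to Y$ satisfy $\|Mz\|\le L$, where $L>0$. Suppose that for all $s\ge0$ and $y\in Y$, the inclusion*

$$y-z-sMz\in N_Pz\tag{4.1}$$

*has a unique solution $z=J_sy\in C$, and that each $J_s$ is nonexpansive. Give $B=Y\oplus\mathbb R$ the norm $\|y\|+L|s|$, and write $s^+=\max\{s,0\}$. Then*

$$Q(y,s)=(J_{s^+}y,0)$$

*is a sunny nonexpansive retraction of $B$ onto $G=C\times\{0\}$. If $A_0:C\to Y$ is nonexpansive, then so is $A(z,0)=(A_0z,1)$, and (1.3) takes the form $x_n=(z_n,0)$, where*

$$z_n=J_{\omega_n}\big((1-\omega_n)z_{n-1}+\omega_nA_0z_{n-1}\big).\tag{4.2}$$

*Proof.* Since $J_0=P$, the mapping $Q$ is a retraction onto $G$. Multiplying (4.1) by $t\ge0$, we see that $z=J_sy$ implies $z=J_{ts}(z+t(y-z))$. Hence $Q$ is sunny.

If $s,s'\ge0$ and $z'=J_{s'}y'$, then $z'=J_s(y'+(s-s')Mz')$. Therefore

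$$\|J_sy-J_{s'}y'\|\le\|y-y'\|+L|s-s'|,$$

and $Q$ is nonexpansive. The remaining claims follow from the definitions. □

*Example 4.2.* We apply the lemma to the rotation, a classical example for the proximal point method. Let $Y=\mathbb C$ be the Euclidean plane, $C$ the unit disc, $P$ the nearest point projection, $Mz=iz$, $L=1$, and $A_0=I$. The hypotheses hold because $sM+N_P$ is maximal monotone. For $y\in C$, we have $J_sy=y/(1+is)$. Starting at $x_0=(1,0)$, we get

$$\|x_n-QAx_n\|=\frac1{\sqrt2}\prod_{k=1}^n(1+\omega_k^2)^{-1/2}.\tag{4.3}$$

Thus the condition $\sum\omega_n^2=\infty$ is already necessary in dimension three. Since $I-A$ is constant, the same example shows that $\sum\lambda_n^2=\infty$ is necessary for (3.8).

The word "sunny" cannot be omitted from Theorem 3.2. If we replace $Q$ here by the nonexpansive retraction $(y,s)\mapsto(e^{is}Py,0)$, then $\|x_n-QAx_n\|=|e^i-1|$ for all $n$ and all steps.

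We now show that the bound $\|x_n-x_m\|\le D_np(m,n)$ is attained. The idea of realizing recursive bounds in a cube, with one coordinate for each pair of indices, comes from [3].

THEOREM 4.3. *For every sequence $\{\omega_n\}\subset(0,1]$, there exist a Banach space $B$, a closed convex set $G\subset B$ of diameter 1, a sunny nonexpansive retraction $Q:B\to G$, a nonexpansive mapping $A:G\to B$, and a point $x_0\in G$ such that the iterates (1.3) satisfy*

$$\|x_n-x_m\|=p(m,n)\qquad\forall m,n\ge0.\tag{4.4}$$

*In particular, $r_n=\theta_n$ for all $n\ge1$.*

*Proof.* Fix $N\ge1$. Let $\Gamma=\{(i,j):0\le i<j\le N\}$ and $Y=\ell^\infty(\Gamma)$. For $0\le k\le N$, define $a_k,y_k\in[0,1]^\Gamma$ by

$$a_k(i,j)=\mathbb P(\tau_k>\tau_i\ \text{ or }\ \tau_k\ge\tau_j),\qquad y_k(i,j)=\begin{cases}p(i-1,k),&i\ge1,\\0,&i=0.\end{cases}\tag{4.5}$$

The events defining $a_k(i,j)$ and $a_l(i,j)$ agree where $\tau_k=\tau_l$. From this and the triangle inequality for $p$,

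$$\|a_k-a_l\|\le p(k,l),\qquad\|y_k-y_l\|\le p(k,l).\tag{4.6}$$

Since $\{\tau_k\}$ is nondecreasing, we also have

$$\begin{aligned}a_k(i,j)&=1-p(k,j),&&k\le i,\\a_k(i,j)&=a_i(i,j)+p(i,k),&&i\le k\le j.\end{aligned}\tag{4.7}$$

For $1\le k\le N$, put $u_k=y_{k-1}-a_k-\kappa_k(a_k-a_{k-1})$, so that

$$a_k+\omega_ku_k=(1-\omega_k)a_{k-1}+\omega_ky_{k-1}.\tag{4.8}$$

By (4.6) and Lemma 2.2, $\|u_k\|\le1+\theta_k\le L$, where $L=1+1/\omega_1$. For $1\le i<j\le N$, equations (4.7) and (2.4) give

$$\begin{aligned}(u_j-u_i)(i,j)&=p(i-1,j-1)-p(i,j)-\kappa_j\big(p(i,j)-p(i,j-1)\big)\\&\quad+\kappa_i\big(p(i-1,j)-p(i,j)\big)=\mathcal Lp(i,j)=0.\end{aligned}\tag{4.9}$$

Next we perturb the points $a_k$ so that each difference attains its norm at only one coordinate. Let $\eta=N^{-2}$. Obtain $\tilde a_k$ from $a_k$ by adding $\eta$ at the coordinates $(i,k)$ and subtracting $\eta$ at the coordinates $(k,j)$. For $i<j$, the vector $\tilde a_j-\tilde a_i$ equals $p(i,j)+2\eta$ at the coordinate $(i,j)$. Its other coordinates have modulus at most $p(i,j)+\eta$.

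Put $h=\eta/(2L)$. By (4.6) and (4.9), the assignments

$$A_0\tilde a_k=y_k\quad(0\le k\le N),\qquad U\tilde a_k=\tilde a_k-hu_k\quad(1\le k\le N)\tag{4.10}$$

are nonexpansive. Extend each of their coordinates to a 1-Lipschitz function on $Y$. Then, for each $\gamma\in\Gamma$, truncate $(A_0z)(\gamma)$ to $[0,1]$ and $(Uz)(\gamma)$ to $[z(\gamma)-hL,\,z(\gamma)+hL]$. Maxima and minima of 1-Lipschitz functions are 1-Lipschitz, so the resulting mappings are nonexpansive. They still satisfy (4.10). Thus $M=(I-U)/h$ is bounded by $L$, and $M\tilde a_k=u_k$.

Let $C=[-\eta,1+\eta]^\Gamma$, and let $P$ be the coordinatewise truncation onto $C$. This is a sunny nonexpansive retraction. Since $N_Pz$ is a cone, inclusion (4.1) is equivalent to

$$z=P\Big(\frac{hy+sUz}{h+s}\Big).\tag{4.11}$$

By Banach's theorem, (4.11) has a unique solution. The solutions $z,z'$ corresponding to $y,y'$ satisfy $(h+s)\|z-z'\|\le h\|y-y'\|+s\|z-z'\|$. Hence $J_s$ is nonexpansive, and Lemma 4.1 applies.

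Let $\{z_k\}$ be given by (4.2) with $z_0=\tilde a_0$. For $1\le k\le N$, we have $\tilde a_k=J_{\omega_k}(\tilde a_k+\omega_ku_k)$. By (4.8), the point $\tilde a_k+\omega_ku_k$ lies within $2\eta$ of $(1-\omega_k)\tilde a_{k-1}+\omega_kA_0\tilde a_{k-1}$. It follows by induction that $\|z_k-\tilde a_k\|\le2k\eta$.

After dividing the norm by $1+2\eta$, we have a finite-dimensional problem $(B_N,G_N,Q_N,A_N)$ with $\operatorname{diam}G_N=1$, whose iterates satisfy

$$\|x_n^N-x_m^N\|\ge\frac{p(m,n)-4/N}{1+2/N^2},\qquad m,n\le N.\tag{4.12}$$

The sets $G_N$ and $A_N(G_N)$ are bounded uniformly in $N$, because $L$ does not depend on $N$. Let $B$ be the $\ell^\infty$-sum of the spaces $B_N$, let $G=\prod_NG_N$, and define $Q$, $A$, and $x_0$ componentwise. Then $G$ has diameter 1, $Q$ is a sunny nonexpansive retraction onto $G$, and $A$ is nonexpansive. By (4.12), $\|x_n-x_m\|\ge p(m,n)$. The opposite inequality follows from Theorem 3.1(ii). □

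COROLLARY 4.4. *Fix $\omega_1,\dots,\omega_n$. Let $E_n$ be the supremum of $\|x_n-QAx_n\|$ for the method (1.3), taken over all Banach spaces, all closed convex sets of diameter at most 1, all sunny nonexpansive retractions onto them, all nonexpansive mappings, and all initial points. Then $E_n$ equals the number $p(n,n+1)$ computed from (2.4) with $\omega_{n+1}=1$, and*

$$\max\Big\{\frac1{\sqrt{8(1+s_n)}},\ \frac1{2+\sqrt{8b_n}}\Big\}\le E_n\le\min\Big\{1,\frac2{\sqrt{v_n}}\Big\}.\tag{4.13}$$

*In particular, $E_n$ has the exact order $(1+v_n)^{-1/2}$ if the steps are bounded away from 0 or bounded away from 1.*

*Proof.* If $\omega_{n+1}=1$, then $QAx_n=x_{n+1}$. The formula for $E_n$ and (4.13) follow from Theorems 3.1 and 4.3 and Lemma 2.2. For the last claim, note that $v_n\ge(\inf_k\omega_k)b_n$ and $v_n\ge(1-\sup_k\omega_k)s_n$. □

For a constant step $\omega\le1/2$, the worst residual thus has order $(1+n\omega^2)^{-1/2}$, whereas it is $O((1+n\omega)^{-1/2})$ for self-mappings.

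We can now describe all the step sizes which work in every Banach space.

THEOREM 4.5. *For a sequence $\{\omega_n\}\subset(0,1]$, the following statements are equivalent:*

(i) *$\{\omega_n\}$ is admissible;*

(ii) *in every Banach space, $r_n\to0$ for every bounded sequence which satisfies (1.4) with a nonexpansive $A$ and an accretive $M$;*

(iii) *in every Banach space, the iterates (1.3) satisfy $\|x_n-QAx_n\|\to0$ whenever $G$ is bounded, $Q$ is a sunny nonexpansive retraction onto $G$, and $A:G\to B$ is nonexpansive.*

*Proof.* Theorem 3.1(iv) shows that (i) implies (ii), and (3.6) shows that (ii) implies (iii).

If $\sum\omega_n^2<\infty$, then (iii) fails by Example 4.2. Suppose that $\{\omega_n\}$ is resonant, and consider the problem constructed in Theorem 4.3. Fix $m$, and put $z=QAx_m$ and $w=Ax_m-Az$. Since $Ax_m-z\in N_Qz$, we have $w\in(I-A+N_Q)z$. Also $\|w\|\le\|x_m-z\|$. Summing (3.5) over $m<k\le n$, we obtain

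$$p(m,n)=\|x_n-x_m\|\le(2+t_n-t_m)\|x_m-QAx_m\|.\tag{4.14}$$

Take $(m,n)=(n_i,n_{i+q})$. By Lemma 2.4(ii), the numbers $\|x_{n_i}-QAx_{n_i}\|$ are bounded away from zero. Hence (iii) fails in this case as well. □

*Remark 4.6.* Admissibility is strictly stronger than the conjunction of the classical conditions $\sum\omega_n^2=\infty$ and $\sum\omega_n(1-\omega_n)=\infty$, and strictly weaker than (1.7). To see this, let the $i$th block of steps consist of one step equal to 1, followed by $j_i\ge2$ steps equal to $1/j_i$. Both classical series diverge. Here $\ell_i=1$ and $\sigma_i=j_i^{-1/2}$, so the sequence is admissible if and only if $\sum j_i^{-1/2}=\infty$. Condition (1.7) holds if and only if $\sum j_i^{-1}=\infty$.

*Remark 4.7.* The necessity statements of this section concern the class of all Banach spaces and all nonexpansive nonself-mappings. In our examples the norm is neither smooth nor strictly convex, and $A$ itself has no fixed point. Smaller classes may allow more step sizes, as Theorem 3.3 and [1, Theorem 4.6] show. We do not know the exact rate for weakly inward mappings.
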